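# The choice of projections in the V-triangulation: a factorial worst case and a threshold for random perturbations

Claude

*Autonomous unpublished manuscript*

The V-triangulation of Doup and Talman is built from one freely chosen point, called a projection, in each proper face of the unit simplex $S^n$. We study how this choice affects the number of pivot steps of their algorithm. The starting point is interior, the projections lie in the relative interiors of the faces, and the problem is a separable affine one whose solution path has only $n$ linear pieces. We construct projections that force at least $(n-2)!/3^{n-2}$ steps at every grid size, whereas at grid size one there are always fewer than $2(n+1)!$ steps. For a random solution, uniformly distributed when the start is the barycenter, we give an exact formula for the mean number of steps at grid size one. Its minimum $n$ is attained only by the relative projections of Doup and Talman, and its supremum has order $2^n$. The minimum is unstable. If the weights of the relative projections are multiplied by independent gamma variables with mean one and standard deviation $\eta$, where $\eta\to0$ and $\eta^2n/\ln n\to\infty$, the number of steps at grid size one is $\exp((1+o(1))\eta^2n)$ in probability.

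*Key words:* Simplicial algorithm, triangulation, lower bound, derived subdivision, permutohedron.

## 1. Introduction

For the nonlinear complementarity problem (NLCP) on a unit simplex, or on a product of unit simplices, Doup and Talman [4] proposed a variable dimension algorithm based on the V-triangulation. This triangulation is determined by the starting point $v$, the grid size $m^{-1}$, and a projection $p(K)$ in each proper face $S^n(K)$. In Section 5 of [4] it is pointed out that any point of the face can serve as $p(K)$. Four choices are listed there, and the relative projections are preferred as the most natural. The construction was later extended to polytopes by Talman and Yamamoto [12].

Exponential lower bounds for path following are well known. Todd [14] obtained them for piecewise linear homotopy algorithms on affine functions, and Hirsch, Papadimitriou and Vavasis [8] for all fixed point algorithms based on function evaluations. Goldberg, Papadimitriou and Savani [7] proved that the outcomes of several homotopy methods are PSPACE-complete to compute. These results rest on a difficult function. The contribution of the triangulation is usually measured, following Todd [13] and Eaves and Yorke [5], by the number of simplices met by a line segment.

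The closest geometric results concern two-dimensional shadows of polytopes or, dually, lines that meet many cells of a subdivision. Murty [9] and Amenta and Ziegler [1] constructed exponentially large shadows. Shewchuk [10] treated lines in Delaunay triangulations. Black [2] and Black and Xue [3] constructed polytopes on which all shadow paths of a given kind are exponentially long. In these works the combinatorial type is part of the construction. For the V-triangulation the type is prescribed and only the projections can be moved.

In this paper the function is as simple as possible. When $v$ is the barycenter, the problem amounts to solving $c-x=0$ on $S^n$. Its path has $n$ linear pieces and does not depend on the triangulation. For interior $v$, and projections in the relative interiors of the faces, we obtain three results.

1. There are projections for which the algorithm makes at least $(n-2)!/3^{n-2}$ steps, for every $m$ and almost every $c$ in an open set. At $m=1$ the worst case is therefore $\exp(n\ln n-\Theta(n))$. This is superpolynomial even in the number $2^{n+1}-1$ of vertices of the triangulation.
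2. For random $c$ and $m=1$ the mean number of steps lies between $n$ and $2^n-1$. Only the relative projections attain the lower bound, so by this measure the choice made in [4] cannot be improved. The upper bound is sharp within a factor 8.
3. For random $c$ and fixed $m$, independent gamma noise of relative size $\eta\le1$ in the relative projections keeps the mean polynomial if $\eta^2=O(\ln n/n)$. If $\eta^2n/\ln n\to\infty$, the number of steps is superpolynomial with probability tending to one. We find the exact exponent when also $\eta\to0$.

So random perturbation of the triangulation is harmful, in contrast with random perturbation of the data in the simplex method [11]. The superpolynomial bounds concern the freedom allowed in [4], and are not claimed for the four explicit choices listed there.

Section 2 describes the triangulation, the test problem and its path. The factorial example is given in Section 3. Section 4 deals with the mean number of steps and Section 5 with random projections. Section 6 treats product spaces and draws a consequence for shadows of permutohedra.

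## 2. The V-triangulation with general projections and the path of the test problem

Let $S^n=\{x\in R^{n+1}_+\mid\sum_jx_j=1\}$ and $I_{n+1}=\{1,\dots,n+1\}$. The letters $K$ and $T$ denote nonempty proper subsets of $I_{n+1}$, and $S^n(K)$ is the face spanned by the unit vectors $e(j)$, $j\in K$. We write $e_K=\sum_{j\in K}e(j)$, $e$ for the vector of ones, and $a^\pm=\max(\pm a,0)$. The starting point $v\in S^n$ is fixed and has positive components.

**Definition 2.1.** A *system of projections* $p$ assigns to each $K$ a point $p(K)$ in the relative interior of $S^n(K)$. The *scaled projection* $\pi(K)$ is the point of $S^n(K)$ with components proportional to $p_j(K)/v_j$. The *relative projections* are given by $\pi(K)=e_K/|K|$.

The scaled projections determine $p$ and can be chosen freely in the relative interiors of the faces. Let $\gamma=(\gamma_1,\dots,\gamma_t)$ be a permutation of a set $T$, let $K_i=\{\gamma_1,\dots,\gamma_i\}$, and put $p(K_0)=v$. The *region* $A(\gamma)$ is the simplex with vertices $v,p(K_1),\dots,p(K_t)$. Its points are
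$$x=v+\sum_{i=1}^t\alpha_i\,(p(K_i)-p(K_{i-1})),\qquad 1\ge\alpha_1\ge\dots\ge\alpha_t\ge0 .$$
The regions of the permutations of $T$ triangulate $A(T)$, the convex hull of $v$ and $S^n(T)$. The V-triangulation with grid size $m^{-1}$ cuts each region along the hyperplanes on which some $m\alpha_i$ or $m(\alpha_i-\alpha_j)$ is an integer.

Given a continuous $z$ with $x^Tz(x)=0$, the NLCP asks for $x\in S^n$ with $z(x)\le0$. Let $\bar z$ be the piecewise linear interpolant of $z$. The algorithm of [4, Section 2] starts in $v$ and follows the points $x$ such that, for some $T$,
$$x\in A(T)\quad\text{and}\quad \bar z_j(x)=\max_k\bar z_k(x)\ \text{ for all } j\in T. \tag{2.1}$$
In the absence of degeneracy it makes one pivot step for each $|T|$-simplex of $A(T)$ traversed.

Our test problem, for $c\in S^n$ with positive components, is
$$z(x)=f(x)-(x^Tf(x))\,e,\qquad f_j(x)=(c_j-x_j)/v_j. \tag{2.2}$$
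Since $f$ is the gradient of a strictly concave function with maximum at $c$, the only solution is $c$. Since $\bar z(x)-f(x)$ is a multiple of $e$, we may replace $\bar z$ by $f$ in (2.1).

Put $u_j=c_j/v_j$. A point of $A(T)$ has the form $x_j=v_j(1-b+y_j)$, where $y\ge0$ vanishes outside $T$ and $b=v^Ty\le1$. At this point $f_j(x)=u_j-y_j-(1-b)$. Thus (2.1) says that for some $\theta$ we have $u_j-y_j=\theta$ on $T$ and $u_j\le\theta$ outside $T$. The path is therefore given by
$$y_j(\theta)=(u_j-\theta)^+,\qquad j\in I_{n+1}, \tag{2.3}$$
with $\theta$ decreasing from $\max_ju_j$ to $\min_ju_j$. It ends in $c$, and $b\le1-\min_ju_j<1$ throughout. If the $u_j$ are distinct it has $n$ linear pieces, one for each value of $|T|$.

**Definition 2.2.** Let $C(\gamma)$ be the set of combinations of $\pi(K_1),\dots,\pi(K_t)$ with strictly positive coefficients, and let $J(\gamma)=\{\theta\mid y(\theta)\in C(\gamma)\}$. The number $N=N(p,c)$ counts the permutations $\gamma$, of all sets $T$, for which $J(\gamma)\ne\emptyset$.

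The set $J(\gamma)$ is an interval, and it has positive length if it is nonempty. It consists of the $\theta$ for which the path lies in the relative interior of $A(\gamma)$. Multiplying $u$ by a positive number does not change $N$.

**Lemma 2.3.** *Fix $p$. For almost every $c$ and every $m$, the path is nondegenerate and the number of pivot steps lies between $N$ and $mn^2N$. For $m=1$ it equals $N$. For the relative projections it is at most $mn$.*

**Proof.** Degeneracy can occur in three ways: two $u_j$ are equal, the piece in $A(T)$ meets a face of codimension two in $A(T)$, or that piece ends in a face of codimension one. Each case forces one of finitely many nontrivial affine equations on the differences $u_j-u_k$. For each $m$ this excludes a null set of points $c$.

For the other $c$, the algorithm traverses a $t$-simplex of $A(\gamma)$ if and only if $J(\gamma)\neq\emptyset$. Within this region the path is a segment. It crosses at most $(m-1)t(t+1)/2$ cutting hyperplanes. This proves the general bounds and the equality for $m=1$.

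For the relative projections, order the indices so that $u_{\gamma_1}>u_{\gamma_2}>\cdots$. On the $t$-th piece $y$ moves in the direction $e_{K_t}$, so $x$ moves in the direction $p(K_t)-v$. Hence the path stays in $A(\gamma_1,\dots,\gamma_n)$, and on the $t$-th piece $\alpha_1,\dots,\alpha_t$ increase at the same rate. Their differences are constant on that piece. Along the whole path each $\alpha_i$ passes at most $m-1$ positive multiples of $m^{-1}$. This gives at most $n+n(m-1)$ steps. $\square$

From now on we study $N$. Counting all regions gives
$$N\le\sum_{t=1}^n\frac{(n+1)!}{(n+1-t)!}<2\,(n+1)!. \tag{2.4}$$

## 3. Projections for which the number of steps is factorial

To find the cone $C(\gamma)$ containing a vector $y$ with support $T$, one subtracts a multiple of $\pi(T)$ until a component vanishes, deletes that index, and repeats. We want a line on which factorially many deletion orders occur. The difficulty is that there are only exponentially many projections. The vector used at a set $K$ must serve all orders in which the indices outside $K$ were deleted.

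We divide the indices into three classes and delete from them in turn. Matters are arranged so that deleting $i$ multiplies each remaining component $j$ of its class by approximately $(j-i)^2$, apart from a known scale factor. A product of such factors does not depend on the order of the deletions. Each subtraction also passes a magnified copy of the position on the line to the next class.

Fix $M\ge1$. For an integer $r$ let $P_r=\{j\in\{1,\dots,M\}\mid j\equiv r \pmod 3\}$.

**Definition 3.1.** A permutation $(i_1,\dots,i_M)$ of $\{1,\dots,M\}$ is *admissible* if $i_d\in P_d$ for all $d$. We then put $i_0=0$, $L_d=\{i_d,\dots,i_M\}$ for $0\le d\le M$, and $L_{M+1}=\emptyset$.

There are $|P_1|!\,|P_2|!\,|P_3|!\ge M!/3^M$ admissible permutations, because a trinomial coefficient is at most $3^M$.

**Lemma 3.2.** *Let $\delta>0$. There are vectors $g(K)\ge0$ with support in $K$, for $K\subseteq\{0,\dots,M\}$, such that for every admissible permutation*

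(i) *$g_{i_d}(L_d)>0$ for $d=0,\dots,M$;*

(ii) *for some $\tau$ with $|\tau-1|<\delta$, the vector $(\tau,1,\dots,1)$ is a combination of $g(L_0),\dots,g(L_M)$ with strictly positive coefficients.*

**Proof.** For small $\varepsilon>0$ put $\varepsilon_{M+1}=\varepsilon$ and $\varepsilon_{d-1}=\varepsilon_d^3$ for $d=M+1,\dots,1$. Put $\rho_d=1$ for $d\le0$ and $\rho_d=\rho_{d-3}\,\varepsilon_{d-1}\varepsilon_d^2$ for $1\le d\le M$. All $O$-terms refer to $\varepsilon\to0$, with constants depending only on $M$. Define
$$s_r(K)=1+\sum_{k\in P_r\setminus K}k,\qquad \omega_j(K)=\prod_{k\in P_j\setminus K}(j-k)^2\quad (j\in K,\ j\ne0).$$
Suppose that $K=L_d$ for some admissible permutation. Then $d=M+1-|K|$ is determined by $K$, and we set
$$g_j(K)=\begin{cases}
1, & j=0,\ d=0,\\[2pt]
\rho_{d-3}\,\varepsilon_{d-1}\,\omega_j(K)\,\big[s_{d-1}(K)-2j\varepsilon_d-(j+s_d(K))^2\varepsilon_d^2\big], & j\in K\cap P_d,\ d\ge1,\\[2pt]
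\rho_{d-2}\,\omega_j(K)\,\big[1+2j\varepsilon_d\varepsilon_{d+1}\big], & j\in K\cap P_{d+1},\\[2pt]
0, & \text{otherwise.}
\end{cases}$$
For all other sets put $g(K)=0$. For small $\varepsilon$ these vectors are nonnegative and satisfy (i).

Now fix an admissible permutation. Put $\sigma_d=s_d(L_{d+1})$ and
$$\tau_{M+1}=1,\qquad \tau_d=1-\varepsilon_d\sigma_d\tau_{d+1}\quad(d=M,\dots,0). \tag{3.1}$$
Then $\tau_d=1+O(\varepsilon_d)$. Starting from $y^0=(\tau_0,1,\dots,1)$, let step $d$, for $d=0,\dots,M$, be
$$\lambda_d=y^d_{i_d}/g_{i_d}(L_d),\qquad y^{d+1}=y^d-\lambda_d\,g(L_d).$$
The support of $y^{d+1}$ lies in $L_{d+1}$, so that $y^0=\sum_d\lambda_d\,g(L_d)$. We prove by induction on $d$ that
$$\lambda_d=\tau_d+O(\varepsilon_d^2), \tag{3.2}$$
$$y_j^{d+1}=\rho_d\,\omega_j(L_{d+1})\,(1+O(\varepsilon_{d+1}))\qquad\text{for } j\in P_d\cap L_{d+1}. \tag{3.3}$$
For $d=0$ both hold without error terms.

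Let $d\ge1$ and $j\in P_d\cap L_d$. Write $i=i_d$, $\omega_j=\omega_j(L_d)$ and $s=s_d(L_d)$. Then $\sigma_d=s+i$ and $s_{d-1}(L_d)=\sigma_{d-1}$. We first note that
$$y_j^{d-1}=\rho_{d-3}\,\omega_j\,(1+O(\varepsilon_{d-1}^2)). \tag{3.4}$$
For $d\le2$ this holds because $y_j^{d-1}=\rho_{d-3}=\omega_j=1$. For $d\ge3$ it follows from (3.3) for $d-3$. Indeed, step $d-2$ does not change component $j$, the indices $i_{d-2}$ and $i_{d-1}$ are not in $P_d$, and $\varepsilon_{d-2}=\varepsilon_{d-1}^3$.

In step $d-1$ we have
$$g_j(L_{d-1})=\rho_{d-3}\,\omega_j\,(1+2j\varepsilon_{d-1}\varepsilon_d),\qquad \lambda_{d-1}=1-\varepsilon_{d-1}\sigma_{d-1}\tau_d+O(\varepsilon_{d-1}^2).$$
Subtracting their product from (3.4) and using $\varepsilon_{d-1}=\varepsilon_d^3$ gives
$$y_j^d=\rho_{d-3}\,\varepsilon_{d-1}\,\omega_j\,\big[\sigma_{d-1}\tau_d-2j\varepsilon_d+O(\varepsilon_d^3)\big].$$
Consequently, by (3.1),
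$$\begin{aligned}
\frac{y_j^d-\tau_d\,g_j(L_d)}{\rho_{d-3}\,\varepsilon_{d-1}\,\omega_j}
&=-2j\varepsilon_d(1-\tau_d)+\tau_d(j+s)^2\varepsilon_d^2+O(\varepsilon_d^3)\\
&=\varepsilon_d^2\,\big[(j+s)^2-2j(s+i)+O(\varepsilon_{d+1})\big]\\
&=\varepsilon_d^2\,\big[(j-i)^2+s^2-i^2+O(\varepsilon_{d+1})\big].
\end{aligned}$$
Since $g_j(L_d)=\rho_{d-3}\,\varepsilon_{d-1}\,\omega_j\,(\sigma_{d-1}+O(\varepsilon_d))$ and $\sigma_{d-1}\ge1$, we obtain
$$\frac{y_j^d}{g_j(L_d)}=\tau_d+\frac{\varepsilon_d^2}{\sigma_{d-1}}\,\big[(j-i)^2+s^2-i^2+O(\varepsilon_{d+1})\big].$$
Taking $j=i$ proves (3.2). For $j\ne i$ it follows that
$$y_j^{d+1}=g_j(L_d)\left(\frac{y_j^d}{g_j(L_d)}-\lambda_d\right)=\rho_d\,\omega_j\,\big[(j-i)^2+O(\varepsilon_{d+1})\big].$$
This is (3.3), because $\omega_j(L_{d+1})=\omega_j\cdot(j-i)^2$.

By (3.2) all $\lambda_d$ tend to 1 as $\varepsilon\to0$, and so does $\tau_0$. There are finitely many admissible permutations, so one small $\varepsilon$ gives (ii) for all of them. $\square$

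It remains to place this line on the last piece of the path and to move the projections into the relative interiors of their faces.

**Theorem 3.3.** *Let $n\ge3$, and let $v$ and $c$ be interior points of $S^n$ for which the ratios $c_j/v_j$ are distinct. There is a system of projections $p$ such that*
$$N(p,c')\ge\frac{(n-2)!}{3^{\,n-2}}$$
*for all $c'$ in a neighbourhood of $c$. The last linear piece of the path alone meets the interiors of this many $n$-dimensional regions.*

**Proof.** Put $M=n-2$. Let $*$ be the index of the second smallest component of $u$. Rename the indices of the $n-1$ larger components as $0,\dots,M$, and let $T=\{*,0,\dots,M\}$. Choose $\theta_0$ with $\min_ju_j<\theta_0<u_*$. Let $\Delta$ be the diagonal matrix with the positive entries $\Delta_0=u_0-\theta_0$ and $\Delta_j=u_j-u_*$, $j=1,\dots,M$.

Apply Lemma 3.2 with $\delta$ so small that $\theta_0\pm\delta\Delta_0$ lie strictly between $\min_ju_j$ and $u_*$. Define $q(T)=e_T-e(0)$ and $q(K)=\Delta g(K)$ for $K\subseteq\{0,\dots,M\}$. Put $q(K)=0$ for the other sets.

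For an admissible permutation take $\tau$ as in the lemma, and define $\theta$ by $u_0-\theta=\tau\Delta_0$. Then $\min_ju_j<\theta<u_*$ and
$$y(\theta)=(u_*-\theta)\,q(T)+\Delta(\tau,1,\dots,1)^T=(u_*-\theta)\,q(T)+\sum_{d=0}^M\lambda_d\,q(L_d).$$
All coefficients are positive. The $n$ vectors on the right form a triangular matrix with positive diagonal, and hence a basis of $R^T$. The coefficients therefore remain positive after small changes of these vectors and of $u$.

Let $\pi(K)$ be proportional to $q(K)+\delta'e_K$, with $\delta'>0$ small enough for all admissible permutations. This defines a system of projections. For all $c'$ near $c$ and each admissible permutation, $J(i_M,\dots,i_1,0,*)$ is nonempty. $\square$

By Lemma 2.3 the algorithm makes at least $(n-2)!/3^{n-2}$ steps for almost all of these $c'$, whatever the grid size. At $m=1$ this is within a factor $O(n^33^n)$ of the upper bound (2.4). We do not know whether an exponential gap is necessary. Note also that the projections depend on $c$, and that the numbers $\varepsilon_d$ become doubly exponentially small. The projections of Section 5 have neither feature.

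## 4. The mean number of steps

In this section and the next, $c$ is *random* in the following sense. The variables $u_1,\dots,u_{n+1}$ are independent and exponential with mean one, and $c_j=v_ju_j/v^Tu$. If $v$ is the barycenter, $c$ is uniform on $S^n$. Since $N$ is invariant under scaling of $u$, we use this unnormalized $u$ in (2.3) and Definition 2.2.

**Definition 4.1.** For a permutation $\gamma$ of $T$, with $|T|=t$, define $a(\gamma)$ by $e_T=\sum_{i=1}^ta_i(\gamma)\pi(K_i)$. Put
$$h(\gamma)=\sum_{i=1}^ta_i(\gamma)^+,\qquad w(\gamma)=\prod_{i=1}^t\pi_{\gamma_i}(K_i),\qquad B_t=\Big[t\binom{n+1}{t}\Big]^{-1}.$$

Summing components gives $\sum_ia_i(\gamma)=t$. The number $w(\gamma)$ is the determinant of the triangular matrix with columns $\pi(K_i)$. It is also the probability of deleting $\gamma_t,\dots,\gamma_1$ in this order, when an index $i$ is deleted from the current set $K$ with probability $\pi_i(K)$. Hence the $w(\gamma)$ sum to one over the permutations of $T$.

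The next lemma is an exact counterpart, for the present path, of the directional densities of [5, 13].

**Lemma 4.2.** *For fixed $p$, random $c$ and $s\ge0$, the length $\ell(\gamma)$ of $J(\gamma)$ satisfies*
$$\Pr(\ell(\gamma)>s)=B_t\,w(\gamma)\,h(\gamma)\exp(-s\,h(\gamma)).$$

**Proof.** Only $\theta>0$ can belong to $J(\gamma)$. Both $\theta$ and $\theta+s$ belong to it if and only if $u_j\le\theta$ for $j\notin T$ and
$$(u_j)_{j\in T}=\theta e_T+\sum_i\lambda_i\pi(K_i)\quad\text{with }\lambda_i>s\,a_i(\gamma)^+\text{ for all } i.$$
In the variables $\lambda_i$ the density of $(u_j)_{j\in T}$ on this set is $w(\gamma)\exp(-t\theta-\sum_i\lambda_i)$. The event therefore has probability
$$w(\gamma)\exp(-s\,h(\gamma))\,\exp(-t\theta)\,(1-\exp(-\theta))^{n+1-t}.$$
Integration over $\theta>0$ is a beta integral and gives
$$E\,(\ell(\gamma)-s)^+=B_t\,w(\gamma)\exp(-s\,h(\gamma)).$$
Now take the right derivative with respect to $s$. $\square$

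**Theorem 4.3.** *For every system of projections $p$ and random $c$,*
$$EN=\sum_\gamma B_t\,w(\gamma)\,h(\gamma)=n+\sum_\gamma B_t\,w(\gamma)\sum_{i=1}^ta_i(\gamma)^-, \tag{4.1}$$
*where $\gamma$ runs over the permutations of all sets $T$ and $t$ is its length. Moreover:*

(i) *$EN\ge n$, with equality if and only if $p$ is the system of relative projections;*

(ii) *$EN\le2^n-1$, and for $n\ge2$ there is a system with $EN>2^{n-3}$.*

**Proof.** The first equality is Lemma 4.2 with $s=0$. The second follows from $h(\gamma)=t+\sum_ia_i(\gamma)^-$.

(i) By (4.1), $EN\ge n$, with equality if and only if all $a_i(\gamma)\ge0$. Suppose this holds, and take $\gamma$ with last element $i\in T$. Then $a_t(\gamma)=1/\pi_i(T)$, so $e_T-\pi(T)/\pi_i(T)\ge0$. Thus $\pi_j(T)\le\pi_i(T)$ for all $i,j\in T$, and $\pi(T)=e_T/t$. Conversely, the relative projections give $a(\gamma)=(0,\dots,0,t)$.

(ii) For $d\in R^K$ let $\Phi_K(d)$ be the sum, over the permutations $\gamma$ of $K$, of $w(\gamma)$ times the $\ell_1$-norm of the coordinates of $d$ in the basis $\pi(K_1),\dots,\pi(K_{|K|})$. If $\gamma$ ends in $i$, the last coordinate is $d_i/\pi_i(K)$. With $\Phi_\emptyset=0$ this yields
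$$\Phi_K(d)=\|d\|_1+\sum_{i\in K}\Phi_{K\setminus\{i\}}\big(\pi_i(K)\,d-d_i\,\pi(K)\big). \tag{4.2}$$
The $\ell_1$-norms of the arguments on the right sum to at most $2\|d\|_1$. By induction, $\Phi_K(d)\le(2^{|K|}-1)\|d\|_1$. Since $2h(\gamma)=t+\|a(\gamma)\|_1$, we obtain
$$EN=\tfrac12\sum_TB_{|T|}\big(|T|+\Phi_T(e_T)\big)\le\sum_{t=1}^n2^{t-1}=2^n-1. \tag{4.3}$$

The recursion (4.2) extends $\Phi$ continuously to points $\pi(K)$ on the boundaries of the faces. Let $\pi(K)$ be the unit vector of the smallest index of $K$ if $|K|\in\{1,n\}$, and of the second smallest index otherwise. Suppose that $2\le|K|<n$ and $d=\pm e(\min K)$. Then exactly two arguments in (4.2) are nonzero, and both are again of this form. Hence $\Phi_K(\pm e(\min K))=2^{|K|}-1$ for $|K|<n$.

For $|T|=n$ and $d=e_T$, each $i\neq\min T$ gives the argument $-e(\min T)$. Therefore
$$\Phi_T(e_T)\ge n+(n-1)(2^{n-1}-1)>(n-1)2^{n-1}.$$
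The middle expression in (4.3) then exceeds $(n-1)2^{n-2}/n\ge2^{n-3}$. It still does so for nearby points $\pi(K)$ in the relative interiors. $\square$

## 5. Randomly perturbed projections

**Definition 5.1.** Let $0<\eta\le1$. The *projections with noise $\eta$* have $p_j(K)$ proportional to $v_j\xi_{K,j}$ for $j\in K$. The $\xi_{K,j}$ are gamma variables with shape and rate $\eta^{-2}$, independent of each other and of $c$.

These variables have mean 1 and standard deviation $\eta$. If $\eta=1$ and $v$ is the barycenter, the $p(K)$ are independent and uniform on their faces.

Given $p$, a *random permutation of length $t$* is obtained by choosing $T$ uniformly among the $t$-sets, and then choosing a permutation $\gamma$ of $T$ with probability $w(\gamma)$. We first show that a large value of $h(\gamma)$ makes $N$ large for most $c$, and not only in the mean.

**Lemma 5.2.** *Let $p$ be a random system independent of the random point $c$, and let $\gamma$ be a random permutation of length $n$. Let $\Lambda>0$ and $\epsilon=\Pr(h(\gamma)<\Lambda)$. Then*
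$$\Pr(N\ge\Lambda/n^3)\ge1-2\sqrt\epsilon-n^{-1/2}-2/n.$$

**Proof.** Summing over all permutations of length $n$, put
$$L=\sum\ell(\gamma),\qquad L'=\sum_{h(\gamma)<\Lambda}\ell(\gamma),\qquad Q=\sum_{h(\gamma)\ge\Lambda}\ell(\gamma)^2.$$
Given $p$, Lemma 4.2 shows that $\ell(\gamma)$ has mean $B_nw(\gamma)$ and second moment $2B_nw(\gamma)/h(\gamma)$. Hence $EL=1/n$, $EL'=\epsilon/n$ and $EQ\le2/(n\Lambda)$.

The sum $L$ is at most the gap between the two smallest $u_j$, which is exponential with mean $1/n$. As the means agree, $L$ equals this gap almost surely. So $nL\ge\sqrt\epsilon+n^{-1/2}$ except with probability at most $\sqrt\epsilon+n^{-1/2}$.

By Markov's inequality, $nL'\le\sqrt\epsilon$ and $Q\le1/\Lambda$ except with probability at most $\sqrt\epsilon+2/n$. When all three inequalities hold, the Cauchy–Schwarz inequality gives $N\ge(L-L')^2/Q\ge\Lambda/n^3$. $\square$

Next we express $h(\gamma)$ through a random triangular system. Exponential growth in such systems was analysed by Viswanath and Trefethen [15] for centred normal entries. Here the entries have mean one, and the rate must be found as a function of $\eta$.

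Let $p$ have noise $\eta$, and let $\gamma$ be a random permutation of length $t$. Each $\pi(K)$ has the Dirichlet distribution with all parameters $\eta^{-2}$. Conditioning on $\gamma$ multiplies the joint density by a constant times $w(\gamma)$. The $\pi(K_i)$ thus remain independent and Dirichlet, with the parameter of $\gamma_i$ increased by one.

List the indices and the sets in reverse order. Then the $\pi(K_i)$ are distributed as the normalized columns of a lower triangular matrix with independent entries. The entries $\xi_{lk}$, $k<l$, are as in Definition 5.1. The diagonal entries $\zeta_l$ are gamma with shape $\eta^{-2}+1$ and rate $\eta^{-2}$, so that
$$E\zeta_l=1+\eta^2,\qquad E\zeta_l^{-1}=1,\qquad E\zeta_l^{-2}=(1-\eta^2)^{-1}\ \text{ if }\eta<1.$$
Let $S_l\ge\zeta_l$ be the sum of column $l$. The components of $a(\gamma)$ are then the numbers $S_l\beta_l$, where
$$\zeta_l\beta_l+\sum_{k<l}\xi_{lk}\beta_k=1,\qquad l=1,\dots,t.$$
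Put
$$D_l=1-\sum_{k\le l}\beta_k,\qquad R_l=\sum_{k\le l}\beta_k^2,\qquad H_l=D_l^2+R_l,\qquad X_l=\sum_{k<l}(\xi_{lk}-1)\beta_k.$$
Then $H_0=1$ and
$$\beta_l=(D_{l-1}-X_l)/\zeta_l,\qquad D_l=(1-\zeta_l^{-1})D_{l-1}+X_l/\zeta_l. \tag{5.1}$$
Let $E'$ denote expectation given the first $l-1$ rows. The variable $\zeta_l$ is independent of these rows and of $X_l$. Since $E(\xi_{lk}-1)^4=3\eta^4+6\eta^6\le9\eta^4$, we have
$$E'X_l=0,\qquad E'X_l^2=\eta^2R_{l-1},\qquad E'X_l^4\le9\eta^4R_{l-1}^2. \tag{5.2}$$
Below, $\eta$ may depend on $n$, and "with high probability" means with probability tending to one as $n\to\infty$.

**Lemma 5.3.**

(i) *If $\eta<1$, then $E'H_l=\mu H_{l-1}$, where $\mu=(1+\eta^2)/(1-\eta^2)$.*

(ii) *There is an absolute constant $\kappa>0$ such that $H_n\ge n^{-2}\exp(2\kappa\eta^2n)$ with high probability.*

(iii) *If $\eta\to0$, then for each fixed $\delta>0$ we have $H_n\ge\frac12\exp((2-\delta)\eta^2n)$ with high probability.*

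**Proof.** (i) By (5.1) and (5.2),
$$E'\beta_l^2=\frac{D_{l-1}^2+\eta^2R_{l-1}}{1-\eta^2},\qquad E'D_l^2=\frac{\eta^2(D_{l-1}^2+R_{l-1})}{1-\eta^2}.$$
Adding these two quantities to $R_{l-1}$ gives $\mu H_{l-1}$.

(ii) Let $W=D_{l-1}-X_l$. Then $E'W^2=D_{l-1}^2+\eta^2R_{l-1}$, and
$$(E'W^4)^{1/4}\le|D_{l-1}|+\eta\sqrt{3R_{l-1}}\le2(E'W^2)^{1/2}.$$
By the Paley–Zygmund inequality, $W^2\ge\frac12E'W^2$ with conditional probability at least $1/64$. Independently, $\zeta_l\le4$ with probability at least $1/2$. So $R_l\ge(1+\eta^2/32)R_{l-1}$ with conditional probability at least $1/128$.

By Azuma's inequality, with high probability this happens for at least $(n-1)/256$ of the indices $l=2,\dots,n$. The sequence $R_l$ is nondecreasing, and $R_1=\zeta_1^{-2}\ge n^{-2}$ with high probability. Since $H_n\ge R_n$, the claim follows.

(iii) Put $Z_l=H_l/H_{l-1}-1$. From $D_{l-1}=\beta_l+D_l$ we get
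$$Z_l=-\frac{2\beta_lD_l}{H_{l-1}}\ge-\frac{D_{l-1}^2}{2H_{l-1}}\ge-\frac12 .$$
Write $\|\cdot\|_4$ for the $L^4$-norm of a random variable. As $\eta\to0$, the moments of the gamma distribution give $\|1-\zeta_l^{-1}\|_4=O(\eta)$ and $\|\zeta_l^{-1}\|_4=O(1)$. By (5.1) and (5.2), $\|D_l/\sqrt{H_{l-1}}\|_4=O(\eta)$ uniformly in $l\ge1$.

For $l\ge2$ we have $\beta_l=D_{l-1}-D_l$ and $H_{l-1}\ge H_{l-2}/2$, so also $\|\beta_l/\sqrt{H_{l-1}}\|_4=O(\eta)$. Hence $EZ_l^2=O(\eta^4)$ for $l\ge2$.

Now $\ln(1+Z)\ge Z-Z^2$ for $Z\ge-1/2$, and $E'Z_l=\mu-1\ge2\eta^2$. Therefore
$$\ln H_n\ge-\ln2+2\eta^2(n-1)+\sum_{l=2}^n(Z_l-E'Z_l)-\sum_{l=2}^nZ_l^2.$$
The first sum is a martingale with variance $O(n\eta^4)$. The second is nonnegative with mean $O(n\eta^4)$. After division by $\eta^2n$ both tend to zero in probability. $\square$

**Theorem 5.4.** *Let $p$ be the projections with noise $\eta=\eta(n)\in(0,1]$, and let $c$ be random. Probabilities and means refer to both $p$ and $c$.*

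(i) *If $\eta<1$, then*
$$EN\le3n^{3/2}\left(\frac{1+\eta^2}{1-\eta^2}\right)^{n/2}.$$

(ii) *With high probability $N\ge n^{-7}\exp(\kappa\eta^2n)$, where $\kappa>0$ is an absolute constant.*

(iii) *If $\eta\to0$ and $\eta^2n/\ln n\to\infty$, then $\ln N/(\eta^2n)\to1$ in probability.*

**Proof.** (i) A column with $k\le t$ entries has $ES_l^2=(k+\eta^2)(k+2\eta^2)\le6t^2$. For a random permutation of length $t$, the Cauchy–Schwarz inequality and Lemma 5.3(i) give
$$Eh(\gamma)\le E\sum_lS_l|\beta_l|\le(6t^3\,ER_t)^{1/2}\le\sqrt6\,t^{3/2}\mu^{t/2}.$$
By (4.1), the permutations of length $t$ contribute $Eh(\gamma)/t$ to $EN$. Summing over $t$ proves the bound.

(ii) Take $t=n$. Since $E\zeta_l^{-1}=1$, all $\zeta_l$ are at least $n^{-2}$ with probability at least $1-1/n$. In that case
$$\|\beta\|_1\le n^2\|a(\gamma)\|_1\le2n^2h(\gamma).$$
We also have $H_n\le2(1+\|\beta\|_1)^2$ and $h(\gamma)\ge1$. So with high probability
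$$h(\gamma)\ge\sqrt{H_n}/(5n^2). \tag{5.3}$$
By Lemma 5.3(ii), Lemma 5.2 applies with $\Lambda=\exp(\kappa\eta^2n)/(5n^3)$ and $\epsilon\to0$. This proves the claim.

(iii) The lower bound follows in the same way from (5.3), Lemma 5.3(iii) and Lemma 5.2. The upper bound follows from (i) and Markov's inequality, because $\ln\mu=(2+o(1))\eta^2$. In both cases the powers of $n$ are $\exp(o(\eta^2n))$. $\square$

In particular, when the algorithm starts in the barycenter, projections drawn uniformly from the faces lead to exponentially many steps with high probability. The same holds for any fixed noise level, however small.

## 6. Some variants and a consequence for permutohedra

The sequence of regions studied above is not peculiar to (2.2). Consider the Cobb–Douglas excess demand $z_j(x)=c_j/x_j-1$ on the interior of $S^n$. Condition (2.1), with $z$ in place of $\bar z$, requires that $u_j/(1-b+y_j)$ be maximal on $T$. This makes $y$ a positive multiple of a vector (2.3). The exact price path of this economy therefore visits the same $N$ regions.

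The lower bounds also carry over to the product-ray algorithm on $\prod_jS^{n_j}$, under the nondegeneracy assumption of [4]. Give each factor an interior starting point $v_j$, a system of projections $p_j$, and a function (2.2) with solution $c_j$. The computation of Section 2 applies to each factor, with a common value of $b$ and a separate $\theta_j$. Along the path $b$ increases from 0 to $1-\min_{j,k}u_{j,k}$. While $b\le1-\min_ku_{j,k}$, the $j$-th component runs through the whole path of its own factor. Each simplex generated projects into a single region of that factor, namely one belonging to a permutation of its current index set. Hence at least $\max_jN(p_j,c_j)$ steps are made.

Finally, Theorem 3.3 has a purely geometric form. The usual $n$-dimensional permutohedron is a sum of $\binom{n+1}2$ segments, so its planar projections have at most $n(n+1)$ vertices. Other realizations of the same combinatorial type can show $((n+1)!)^{1-o(1)}$ of their $(n+1)!$ vertices.

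**Corollary 6.1.** *For $n\ge3$ there is a polytope, combinatorially equivalent to the $n$-dimensional permutohedron, with a planar projection that has at least $(n-2)!/3^{n-2}$ vertices.*

**Proof.** Take $p$ from Theorem 3.3. The cones spanned by the sets $A(T)-v$ form the normal fan of an $n$-simplex. The cones spanned by the sets $A(\gamma)-v$ arise from it by stellar subdivisions at the rays through $p(K)-v$, in order of decreasing $|K|$. Each such subdivision is realized by cutting off the corresponding face with a sufficiently close hyperplane normal to that ray (cf. [6]).

The resulting fan is thus the normal fan of a polytope. Its cones correspond to the chains of nonempty proper subsets of $I_{n+1}$, so the polytope is combinatorially a permutohedron.

The last piece of the path, translated by $-v$, lies in a two-dimensional linear subspace. This subspace meets the interiors of at least $(n-2)!/3^{n-2}$ maximal cones. Each corresponding vertex is the unique maximizer of a linear function from the subspace. These vertices therefore project to distinct vertices of the orthogonal projection of the polytope on that subspace. $\square$
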